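# Estimation of the Asymptotic Variance of Random Fields without Lag Truncation: Sharp Conditions and Exact Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests based on the sum of a stationary random field need an estimate of its variance. The usual estimators discard all autocovariances beyond a truncation lag, which presupposes that one knows where the dependence is located. We determine what can be achieved from $N$ observations when only the number $s$ of dependent lags is restricted. For general fields with bounded fourth moment, uniformly consistent estimation is possible if and only if $s^3\log N=o(N)$. Knowing the lags would save only the logarithm. For a class of nonlinear fields with summable dependence, the sharp condition is $s^2=o(N)$.

For the latter class we also find the exact asymptotic minimax risk, both for sparse and for $\ell_p$-summable autocovariances. Its constant is given by a planar obstacle problem. Thresholding the sample autocovariances attains the optimal rate, but no choice of lag-dependent thresholds and weights attains the constant. The loss in mean squared error approaches the factor $\pi/2$.

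**MSC 2020 subject classifications:** 62M40, 62M15, 62C20, 60G60.

**Keywords and phrases:** Long-run variance, minimax risk, random field, sparsity, testing, thresholding.

## 1. Introduction

An image, or a series of images, is often modelled as a reference signal plus a centered stationary noise field $\{\xi_i:i\in\mathbb Z^q\}$. It is observed on a box $\Gamma=\prod_{\nu=1}^q\{1,\dots,n_\nu\}$ with $N$ sites, and departures from the reference are tested by means of $S_n=\sum_{i\in\Gamma}\xi_i$. With $\gamma(j)=\mathbb E\xi_0\xi_j$, the test has to be standardized by

$$\sigma_n^2=\frac{\operatorname{Var}S_n}{N}=\sum_j w(j)\gamma(j),\qquad w(j)=\prod_{\nu=1}^q\Big(1-\frac{|j_\nu|}{n_\nu}\Big)_+ .$$

For a fixed field with summable autocovariances, $\sigma_n^2$ tends to the asymptotic variance $\sum_j\gamma(j)$. We take $\sigma_n^2$ as the target, since the test needs it and since it involves only lags that occur in $\Gamma$.

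Prause and Steland [19] sum the sample autocovariances up to a truncation lag $m$. They prove consistency for $\varphi$-mixing fields when $\max m_\nu^3/\min n_\nu\to0$. They also propose to omit small sample autocovariances, and they find in simulations that the error then hardly depends on $m$, once $m$ is large. Their theory does not explain this, because it keeps the condition on $m$ and requires that no fixed lag is cut off in the limit. They close by asking whether other cutting rules could do better.

Their observation suggests that one need not know where the dependence lies. This matters when periodic textures, read-out patterns or seasonal effects create correlation at a few distant lags. Three questions arise: when can the truncation be dropped, how accurate can the estimate then be, and is thresholding the best method? Our answers are as follows.

1. For general fields with four moments and $s$ dependent lags, the sharp condition is $s^3\log N=o(N)$. One cut-off estimator without tuning constants works in this whole range (Theorem 2.1).
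2. Under summable dependence, the optimal error has order $s\sqrt{\log(e+N/s^2)/N}$. Estimation and efficient testing are possible exactly when $s=o(\sqrt N)$ (Theorem 2.2 and Corollary 2.1).
3. If $\sum_{j\ne0}|\gamma(j)|^p\le R$ with $0<p<1$, the minimax error is asymptotic to $R\{\kappa(p/2)\log N/N\}^{(1-p)/2}$, for a function $\kappa$ that we characterize. The best cut-off rule has the strictly larger number $2(1-p)$ in place of $\kappa(p/2)$ (Theorems 3.1–3.3).

The standard spatial estimators, such as those of Conley [8] and Kelejian and Prucha [12], rely on an observed distance along which dependence decays. Some restriction is unavoidable; see Pötscher [18] and, for unknown dependence structures, [1] and [13]. Closest to our subject, besides [19], are Paparoditis and Politis [16], who give convergence rates for spectral estimators based on a thresholded correlogram, and Xiao and Wu [21], who threshold autocovariance matrices. We know of no earlier sharp conditions or minimax results for the present problem.

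The analogous problem for independent data is to estimate the sum of a sparse Gaussian mean vector. Its rates are due to Cai and Low [3] and Collier, Comminges and Tsybakov [6]; see also [7, 22]. We use their sparse priors. Our two lemmas on Gaussian location mixtures follow the method of duality and complex analysis of Polyanskiy and Wu [17], and the idea of estimating an analytic approximant without bias [4].

Results for independent data do not carry over by themselves. Here the number of sample autocovariances is of order $N$, and they are dependent, skewed and of unequal unknown variances. In the setting of Theorem 2.1, the analogy even predicts the wrong exponent. Our main tool is a variance inequality for additive statistics of all sample autocovariances (Lemma 2.1), combined with the Malliavin–Stein method [5, 14].

Section 2 gives the sharp conditions and Section 3 the exact risk. All proofs are in Section 4.

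## 2. Nonparametric Estimation without Lag Truncation

Limits are taken as $n_\star=\min n_\nu\to\infty$, and the field may depend on $n$. We fix $K\ge4$ and put $L=\log N$. The set $D=\{j:w(j)>0\}$ of observable lags has at most $2^qN$ elements. For $j\in D$ let

$$Z_j=N^{-1/2}\sum_{i:\ i,\,i+j\in\Gamma}\xi_i\xi_{i+j},\qquad \theta_j=\mathbb EZ_j=\sqrt N\,w(j)\gamma(j).$$

Thus $\sigma_n^2=N^{-1/2}\sum_j\theta_j$. The $L^r$ norm of a random variable is written $\|\cdot\|_r$.

### 2.1 Estimation for general random fields

**Assumption 1.** The field is strictly stationary, with $\mathbb E\xi_0=0$ and $\mathbb E\xi_0^4\le K$. There is a symmetric set $\Delta\ni0$ of at most $s$ lags such that $\{\xi_i:i\in I\}$ and $\{\xi_i:i\in I'\}$ are independent whenever $(I-I')\cap\Delta=\emptyset$.

The set $\Delta$ is unknown and may lie anywhere. Let $\mathcal D(s)$ be the class of these fields with $1/2\le\sigma_n^2\le2$. Put $c_N=(L/N)^{1/3}$, let $\xi_i'$ be $\xi_i$ clipped at $\pm c_N^{-1/2}$, and define

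$$\widetilde\gamma(j)=\frac1N\sum_{i:\ i,\,i+j\in\Gamma}\xi_i'\xi_{i+j}',\qquad \widetilde\sigma_n^2=\sum_{j\in D}\widetilde\gamma(j)\,\mathbf 1\{|\widetilde\gamma(j)|>c_N\}.$$

**Theorem 2.1.**

(i) *If $s^3L/N\to0$, then, uniformly over $\mathcal D(s)$, we have $\widetilde\sigma_n^2-\sigma_n^2\to0$ in probability and $S_n/(\sqrt N\widetilde\sigma_n)\Rightarrow\mathcal N(0,1)$.*

(ii) *Suppose that $\liminf s^3L/N>0$ and that $n_\star\ge N^a$ for some $a>0$. Then there is $c>0$ such that, for large $n$, every estimator $T$ satisfies $\mathbb P(|T-\sigma_n^2|\ge c)\ge c$ for some Gaussian field in $\mathcal D(s)$.*

(iii) *If $\Delta$ is known, both assertions hold with $s^3/N$ in place of $s^3L/N$, the estimator in (i) being $N^{-1/2}\sum_{j\in\Delta\cap D}Z_j$.*

For an $m$-dependent field on a cube, $s\asymp m^q$, and the condition of [19] reads $s^3/N\to0$. All knowledge of the geometry of the dependence is therefore worth one logarithm.

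### 2.2 Fields with summable dependence

The hardest fields in Theorem 2.1 have high spectral peaks away from the origin. A bound on the total dependence excludes them. Let $(\varepsilon_k)_{k\in\mathbb Z^q}$ be i.i.d. standard normal, and let $\partial_k$ be the Malliavin derivative with respect to $\varepsilon_k$.

**Assumption 2.** The field has the form $\xi_i=G((\varepsilon_{i+k})_k)$, where $\xi_0$ is centered, three times Malliavin differentiable in $L^2$, and

$$\sum_{k_1,\dots,k_r}\|\partial_{k_1}\cdots\partial_{k_r}\xi_0\|_\infty\le K,\qquad r=1,2,3.$$

The next lemma says that sums over all lags fluctuate essentially no more than they would for independent $Z_j$.

**Lemma 2.1.** *Under Assumption 2, for all $\eta_j\in C^2(\mathbb R)$ with bounded first and second derivatives,*

$$\operatorname{Var}\sum_{j\in D}\eta_j(Z_j)\le C(q,K)\sum_{j\in D}\mathbb E\big[\eta_j'(Z_j)^2+\eta_j''(Z_j)^2|\nabla Z_j|^2\big].$$

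For $0\le p<1$, let $\mathcal F_p(R)$ be the class of fields satisfying Assumption 2 and

$$\sum_j\gamma(j)^2\le1,\qquad \sum_{j\neq0}|\gamma(j)|^p\le R,$$

where $0^0=0$. The first condition fixes the scale. The minimax error is

$$r_n(p,R)=\inf_T\sup_{\mathcal F_p(R)}\|T-\sigma_n^2\|_2,$$

with the infimum taken over all functions of the data.

For $t\ge1$ choose an odd function $\chi_t\in C^2$ with $\chi_t'=0$ on $[0,t]$, $\chi_t'=1$ on $[t+1,\infty)$, $0\le\chi_t'\le1$ and $|\chi_t''|\le2$. The corresponding threshold estimator is

$$\widehat\sigma_{n,t}^2=N^{-1/2}\sum_{j\in D}\chi_t(Z_j).$$

**Theorem 2.2.** *For large $n$, the following hold with constants depending only on $q$ and $K$.*

(i) *Under Assumption 2, for all $t\ge1$,*

$$\|\widehat\sigma_{n,t}^2-\sigma_n^2\|_2\le C\Big(\frac t{\sqrt N}+\sum_{j\ne0}\min\Big\{|\gamma(j)|,\frac t{\sqrt N}\Big\}+e^{-t^2/C}\Big).$$

(ii) *For all $s\ge2$,*

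$$r_n(0,s)\asymp\min\Big\{1,\ s\sqrt{\log(e+N/s^2)/N}\Big\}.$$

*For $s\le\sqrt N$ this order is attained by $\widehat\sigma_{n,t}^2$ with $t^2=C\log(e+N/s^2)$.*

By (i), any $t\to\infty$ with $t=o(\sqrt N)$ gives consistency for every fixed field, although no lag is excluded in advance. This is the stability seen in the simulations of [19].

The upper bounds in Theorem 2.2 and in Section 3 remain valid when the data are centered at their sample mean. This leads to a sharp condition for testing.

**Corollary 2.1.** *Let $Y_i=\mu+\xi_i$, where the field ranges over $\mathcal F_0(s)$ subject to $\sigma_n^2\ge1/2$.*

(i) *If $s=o(\sqrt N)$ and $t$ is as in Theorem 2.2(ii), then $\sqrt N(\bar Y-\mu)/\widehat\sigma_{n,t}\Rightarrow\mathcal N(0,1)$ uniformly.*

(ii) *Let $\liminf s/\sqrt N>0$ and $0<\alpha<1/2$. No test of $\mu=0$ with uniform asymptotic level $\alpha$ attains the limiting power of the one-sided Gauss test at $\mu=N^{-1/2}$ under i.i.d. $\mathcal N(0,3/4)$ noise.*

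### 2.3 Discussion of the assumptions

Neither assumption refers to a distance between sites. Assumption 1 permits arbitrary nonlinearity and uses the moment condition of [19]. For $q\ge2$, the half-space $\varphi$-mixing assumed there already forces a form of $m$-dependence [2].

Assumption 2 is a smooth version of the summability of physical dependence measures [9]. It holds for Gaussian linear fields with summable coefficients. Up to centering and a change of $K$, it is preserved by sums, summable linear filters and pointwise maps with three bounded derivatives. It excludes heavy tails.

## 3. Exact Risk and Threshold Cut-Off Estimation

### 3.1 The exact minimax risk

For $0<\beta<1/2$ put $A=1/2-\beta$ and $B=\beta/2$. Let $\mathcal U_\beta$ be the set of subharmonic functions $u$ on $\mathbb C$ such that

$$u(z)\le\tfrac12|z|^2-A,\qquad u(z)\le\tfrac12(\operatorname{Im}z)^2+B,\qquad u\le0\ \text{ on }\mathbb R. \tag{3.1}$$

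Define

$$\kappa(\beta)=\inf\{x^2:\ x\in\mathbb R,\ u(x)=0\text{ for some }u\in\mathcal U_\beta\}.$$

The three constraints express, in this order, the variance from the uncorrelated lags, the variance from the correlated lags, and the bias.

**Theorem 3.1.** *Let $0\le p<1$, and let $R=R_n$ satisfy $RN^{p/2}=N^{\beta+o(1)}$ with $0<\beta<1/2$. Then*

$$r_n(p,R)=(1+o(1))\,R\Big(\frac{\kappa(\beta)\log N}{N}\Big)^{(1-p)/2}.$$

For a fixed class with $p>0$ we have $\beta=p/2$. For $s=N^\beta$ correlated lags, the minimax mean squared error is asymptotic to $\kappa(\beta)s^2\log N/N$. The constant depends neither on $q$ nor on $K$. The lower bound uses Gaussian fields only, so the nonlinearity allowed by Assumption 2 costs nothing.

### 3.2 Cut-off estimation

Fix $C_0\ge1$. Let $\mathcal C$ be the family of estimators $N^{-1/2}\sum_{j\in D}\eta_j(Z_j)$, where the $\eta_j$ are nonrandom Borel functions, possibly depending on $n$, with $|\eta_j(y)|\le C_0|y|$. For suitable $C_0$, this family contains all lag-window, thresholding and cut-off estimators of [19] with $m\le n/2$ and nonrandom tuning.

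**Theorem 3.2.** *Under the conditions of Theorem 3.1,*

$$\inf_{T\in\mathcal C}\sup_{\mathcal F_p(R)}\|T-\sigma_n^2\|_2=(1+o(1))\,R\Big(\frac{2(1-2\beta)\log N}{N}\Big)^{(1-p)/2}.$$

**Theorem 3.3.** *For all $0<\beta<1/2$,*

$$\frac4\pi\le\frac{\kappa(\beta)}{1-2\beta}<2 .$$

*The ratio tends to $2$ as $\beta\to0$, and to $4/\pi$ as $\beta\to1/2$.*

Hence no cutting rule in $\mathcal C$ is efficient. The proof also shows that one common threshold is asymptotically minimax within $\mathcal C$, so lag-dependent thresholds gain nothing on these classes.

### 3.3 Concluding remarks

The efficient estimator is constructed in Section 4.2. It depends on $\beta$ and uses an entire function supplied by an existence theorem. We have no closed form for $\kappa$. The results of this section are asymptotic on the scale of $\log N$, and we make no claim about gains at moderate sample sizes.

## 4. Proofs

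Throughout, $n_\star$ is large. The constants $c,C>0$ depend only on $q$, $K$ and parameters held fixed in the argument. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The variable $\zeta$ is standard normal and independent of everything else, and $\phi$ is its density. An event has *overwhelming* probability if it fails with probability $O(N^{-r})$ for every $r$.

We use two standard facts. First, let $P=\mathcal N(0,I)$, and let $Q$ be a mixture of laws $\mathcal N(0,I+\Xi)$ with $\|\Xi\|\le1/2$. With independent copies $\Xi,\Xi'$,

$$1+\chi^2(Q,P)=\mathbb E\det(I-\Xi\Xi')^{-1/2}\le\mathbb E\exp\big(\tfrac12\operatorname{tr}\Xi\Xi'+\tfrac12\|\Xi\Xi'\|_F^2\big). \tag{4.1}$$

Second, $Q(E)^2\le(1+\chi^2(Q,P))P(E)$ for every event $E$. Suppose that $\chi^2$ is bounded and that $\sigma_n^2$ differs by at least $2\delta$ between $P$ and each component of $Q$. Then every estimator errs by at least $\delta$, with probability at least $c$, under one of these laws.

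### 4.1 Proofs of Section 2

**Proof of Theorem 2.1.** (i) For $j\notin\Delta$ we have $|\mathbb E\widetilde\gamma(j)|\le(\mathbb E\xi_0')^2\le K^2c_N^3$. For all $j$,

$$|\mathbb E\widetilde\gamma(j)-w(j)\gamma(j)|\le2\|\xi_0\|_4\|\xi_0-\xi_0'\|_{4/3}\le2Kc_N .$$

The products $\xi'_i\xi'_{i+j}$ are bounded by $1/c_N$ and have variance at most $K$. They have a dependency graph of chromatic number at most $3s$.

We apply [11, Theorem 2.3]. It states that a sum of centered variables bounded by $b$, with variances adding up to $V$ and chromatic number $\chi$, exceeds $y$ with probability at most $\exp\{-8y^2/(25\chi(V+by/3))\}$. Hence

$$\mathbb P\big(|\widetilde\gamma(j)-\mathbb E\widetilde\gamma(j)|>c_N/2\big)\le2\exp\{-cL/(sc_N)\}.$$

Since $sc_N\to0$, a union bound over $D$ applies. With probability tending to one, all lags outside $\Delta$ are cut off and $|\widetilde\sigma_n^2-\sigma_n^2|\le Csc_N\to0$.

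For the central limit theorem, truncate $\xi_i$ at $b=\sqrt N/s$. The discarded part of $S_n$ has variance at most $NsK/b^2=o(N)$. A joint cumulant vanishes unless its sites are connected through $\Delta$. So for $r\ge4$, the $r$th cumulant of the truncated sum divided by $\sqrt N$ is bounded in modulus by

$$C_rN^{1-r/2}s^{r-1}Kb^{r-4}=C_rKs^3/N\to0.$$

By [10, Theorem 1], convergence of the first two cumulants and vanishing of all cumulants from some order on imply asymptotic normality. Arguing along subsequences gives uniformity.

(ii) We construct a sparse perturbation of the spectrum that is hidden by high spectral peaks almost everywhere except at frequency zero.

*Construction.* Fix an integer $d\ge\max(9,3/a)$. Let $s_0=m^d\asymp(N/L)^{1/3}$, with a small implied constant. Choose primes $P_\nu\in[n_\nu/16,n_\nu/8]$. For $k\in\mathcal P=\prod_\nu\{0,\dots,P_\nu-1\}$ put $\lambda^k=2\pi(k_\nu/P_\nu)_\nu$. Define

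$$\Psi_m(u)=\Big(\frac{\sin(mu/2)}{m\sin(u/2)}\Big)^2,\qquad\Psi(\lambda)=\prod_\nu\Psi_{P_\nu}(\lambda_\nu).$$

Then $\sum_k\Psi(\lambda-\lambda^k)=1$. Take $a_1,b_1,\dots,a_d,b_d$ independent and uniform on $\mathcal P$, put $c_0=1/(200d)$, and set

$$H_k=\prod_{l=1}^d\Psi_m(a_l\cdot\lambda^k),\qquad \omega_k=\sum_{l=1}^d|1-e^{\mathrm ib_l\cdot\lambda^k}|^2,\qquad F_k=c_0s_0H_k\omega_k,$$

$$f(\lambda)=\sum_k(1+F_k)\Psi(\lambda-\lambda^k),\qquad h(\lambda)=\sum_kH_k^2\Psi(\lambda-\lambda^k)^2 .$$

Both functions are even, $0\le h\le1\le f$, and $h(0)=1$. The Fourier coefficients $\hat h(j)$ are nonnegative. As functions of $k$, both $F_k$ and $H_k^2$ are combinations of $O(s_0)$ characters. Therefore $f$ and $h$ have $O(s_0)$ nonzero coefficients, all at lags with $|j_\nu|<2P_\nu$.

For $k\ne0$, the angles $a_l\cdot\lambda^k$ and $b_l\cdot\lambda^k$ are independent and uniform on a cyclic group of order at least $\min P_\nu\ge m$. It follows that

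$$\mathbb EH_k=1/s_0,\qquad\mathbb EF_k=2dc_0,\qquad\mathbb P(\omega_k=0)\le N^{-2}.$$

Since $d\ge9$, we also have $\mathbb E[\omega_k^{-4};\omega_k>0]\le C$. The numbers $r_k=H_k^2/(1+F_k)$ satisfy $r_k\le H_k\min\{1,(c_0s_0\omega_k)^{-1}\}$. By Markov's inequality we can thus fix the $a_l,b_l$ so that

$$\sum_{k\ne0}r_k^2\le CN/s_0^3,\qquad\sum_{k\ne0}r_k^4\le CN/s_0^5, \tag{4.2}$$

and so that the Gaussian field with spectrum $f$ has $\gamma(0),\sigma_n^2\in[1,1.05]$. For the last requirement, note that both quantities are averages of $f$, and that $F_0=0$ gives $\mathbb Ef\le1+2dc_0$.

For $t\in\mathcal P$ and a fixed $\delta\le1/20$, let $f_t=f+\delta h\cos(t\cdot\lambda)$. The Gaussian fields with spectra $f$ and $f_t$ belong to $\mathcal D(s)$. Their values of $\sigma_n^2$ differ by $\delta\sum_j\hat h(j)w(j+t)\ge2^{-q}\delta$.

*Indistinguishability.* On $\Gamma$, each of these fields is the restriction of the periodic Gaussian field with periods $2n_\nu$ and the same spectrum. It suffices to bound $\chi^2$ for the periodic fields, with $t$ uniform on $\mathcal P$. Sums over $\lambda$ now run over their $2^qN$ Fourier frequencies. Every translate of $\Psi$ has sum at most $C$.

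Put $\varrho=h/f$. Since $f\ge(1+F_k)\Psi(\cdot-\lambda^k)$ for each $k$,

$$\varrho\le\Psi+\varrho_1,\qquad\varrho_1=\sum_{k\ne0}r_k\Psi(\cdot-\lambda^k).$$

By Jensen's inequality, $\sum_\lambda\varrho_1^2$ and $\sum_\lambda\varrho_1^4$ obey the bounds (4.2). Write $\varrho^2=\alpha_0+\alpha_1$ with $0\le\alpha_0\le2\Psi^2$ and $0\le\alpha_1\le2\varrho_1^2$. As $\sum\alpha_0$ and $\sum\varrho^4$ are bounded, (4.1) gives

$$1+\chi^2\le C\,\mathbb Ee^{\delta^2X/2},\qquad X=\sum_\lambda\alpha_1(\lambda)\cos(t\cdot\lambda)\cos(t'\cdot\lambda).$$

Here $|X|\le CN/s_0^3\le CL$. Since $|\mathbb Ee^{\mathrm it\cdot\lambda}|^2=\Psi(\lambda)$,

$$\mathbb EX^2\le\sum_{\lambda,\lambda'}\alpha_1(\lambda)\alpha_1(\lambda')\{\Psi(\lambda-\lambda')+\Psi(\lambda+\lambda')\}\le C\sum_\lambda\alpha_1^2\le N^{-1/2}.$$

Hence $\mathbb Ee^{\delta^2X/2}\le e+N^{C\delta^2-1/2}$, which is bounded for small $\delta$.

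(iii) We have $\operatorname{Var}Z_j\le3sK$, so the stated estimator has $L^2$ error at most $s\sqrt{3sK/N}$. The central limit theorem above used only $s^3=o(N)$. For the converse, take $s_0\asymp N^{1/3}$ and the single value $t=0$, and let $\Delta$ be the union of the two covariance supports. Then $X$ is bounded. ∎

We now work under Assumption 2 and recall some facts from [14]. Let $O_t$ be the Ornstein–Uhlenbeck semigroup and $\delta$ the divergence operator. Put

$$\bar\nabla F=\int_0^\infty e^{-t}O_t\nabla F\,dt,\qquad\Lambda(F,F')=\langle\bar\nabla F,\nabla F'\rangle.$$

Then $F-\mathbb EF=\delta(\bar\nabla F)$ and $\operatorname{Cov}(F,F')=\mathbb E\Lambda(F,F')$. Moreover,

$$F\delta(u)=\delta(Fu)+\langle\nabla F,u\rangle,\qquad\mathbb E\delta(u)^2\le\mathbb E|u|^2+\mathbb E\|\nabla u\|_F^2. \tag{4.3}$$

Poincaré's inequality states that $\|F-\mathbb EF\|_r\le C_r\||\nabla F|\|_r$. Since $O_t$ is a contraction, $L^r$ bounds on $\partial_kF$ and its partial derivatives also hold for the $k$th coordinate of $\bar\nabla F$. In particular, $\|\xi_0\|_r\le C_r$ and $\sum|\gamma(j)|\le K^2$.

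Write $v_j=\operatorname{Var}Z_j$ and $\tau_j=\Lambda(Z_j,Z_j)$, so that $\mathbb E\tau_j=v_j$. Put $t^j=(|j_\nu|/n_\nu)_\nu$ and

$$V(t)=\sum_l\gamma(l)^2\prod_\nu(1-t_\nu-|l_\nu|/n_\nu)_+,\qquad t\in[0,1]^q. \tag{4.4}$$

**Lemma 4.1.** *For every $r\ge2$,*

$$\|Z_j-\theta_j\|_r+\||\nabla Z_j|\|_r\le C_r,\qquad\|\tau_j-v_j\|_r\le C_rN^{-1/2}.$$

*Moreover, $\sum_{j\in D}|v_j-V(t^j)|\le C$.*

**Proof.** Put $a_{ik}=\|\partial_k\xi_i\|_\infty$. This matrix has row and column sums at most $K$. The product rule gives

$$\|\partial_kZ_j\|_r\le\frac{C_r}{\sqrt N}\sum_{i\in\Gamma}a_{ik},$$

$$\|\partial_l\partial_kZ_j\|_r\le\frac{C_r}{\sqrt N}\sum_{i}\big\{\|\partial_l\partial_k\xi_i\|_\infty+a_{ik}(a_{i+j,l}+a_{i-j,l})\big\}.$$

The first bound is a vector of bounded $\ell_2$ norm. The second is a matrix with row and column sums $O(N^{-1/2})$. Since $\|\partial_l\tau_j\|_r\le2\sum_k\|\partial_l\partial_kZ_j\|_{2r}\|\partial_kZ_j\|_{2r}$, Schur's test and Poincaré's inequality yield the moment bounds.

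Expanding $v_j$ into covariances and fourth cumulants gives

$$|v_j-V(t^j)|\le\sum_l|\gamma(l+j)\gamma(l-j)|+\sum_l|\operatorname{cum}(\xi_0,\xi_j,\xi_l,\xi_{l+j})|.$$

It remains to show that the fourth cumulants are summable. Three applications of the covariance identity express $\operatorname{cum}(\xi_0,\xi_a,\xi_b,\xi_c)$ as the sum of $\mathbb E\Lambda(\Lambda(\Lambda(\xi_0,\xi_a),\xi_b),\xi_c)$ over the six orderings of $a,b,c$.

Let $[F]_r$ be the sum of the $L^\infty$ norms of all partial derivatives of $F$ of orders $1$ to $r$. By the product rule and stationarity, $\sum_a[\Lambda(F,\xi_a)]_{r-1}\le C[F]_r$ for $r=2,3$. Also $\sum_a\|\Lambda(F,\xi_a)\|_\infty\le K[F]_1$. Iterating these bounds proves summability. ∎

**Proof of Lemma 2.1.** Let $E_j$ be the $\Gamma\times\Gamma$ matrix with entries $\mathbf 1\{i'=i+j\}+\mathbf 1\{i'=i-j\}$. Then $\|E_j\|\le2$, and $\|\sum c_jE_j\|_F^2\le4N\sum c_j^2$ for all coefficients $c_j$.

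Let $J$ and $\bar J$ have rows $\nabla\xi_i$ and $\bar\nabla\xi_i$, $i\in\Gamma$. Both have norm at most $K$. With $H=N^{-1/2}\sum_j\eta_j'(Z_j)E_j$, the gradient of $\sum\eta_j(Z_j)$ is $J^\top H\xi$. Its variance is therefore at most $K^2\mathbb E|H\xi|^2$.

Put $Q_1=\sum\eta_j'(Z_j)^2$ and $Q_2=\sum\eta_j''(Z_j)^2|\nabla Z_j|^2$. Insert $\xi_i=\delta(\bar\nabla\xi_i)$ and use (4.3). With $\delta$ acting on rows, this gives

$$H\xi=\delta(H\bar J)+N^{-1/2}\sum_j\eta_j''(Z_j)E_j\bar J\nabla Z_j .$$

By the Cauchy–Schwarz inequality and $|D|\le2^qN$, the last term has squared norm at most $CQ_2$. For the first term we use the inequality in (4.3), together with

$$\|H\bar J\|_F^2\le4K^2Q_1,\qquad\sum_l\|(\partial_lH)\bar J\|_F^2\le4K^2Q_2,\qquad\sum_l\|H\partial_l\bar J\|_F^2\le4K^2Q_1 .$$

The third bound holds because the matrix $(\partial_l\bar J_{ik})$, with row index $i$ and column index $(k,l)$, has absolute row and column sums at most $K$. ∎

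The next lemma reduces the analysis of an additive estimator to Gaussian expectations.

**Lemma 4.2.** *Fix $0<\epsilon<1$. Let $\eta_j\in C^2$ satisfy $|\eta_j'|+|\eta_j''|\le b$ for all $j\in D$. Let $a\ge b/N^2$. Suppose that, for $j$ outside a set $D_1\ni0$,*

$$|\theta_j|\le1,\qquad|\eta_j'(y)|+|\eta_j''(y)|\le ae^{\lambda_jy^2/4},\qquad0\le\lambda_j\le2,\qquad\lambda_jv_j\le1-\epsilon.$$

*Then*

$$\Big\|\sum_{j\in D}\big\{\eta_j(Z_j)-\mathbb E\eta_j(\theta_j+\sqrt{v_j}\,\zeta)\big\}\Big\|_2\le C\big(a\sqrt N+b\sqrt{|D_1|}\big).$$

*The same holds if the $Z_j$ are computed from data centered at the sample mean.*

**Proof.** For $0\le t\le1$ put $Y=Y_{j,t}=\sqrt t(Z_j-\theta_j)+\sqrt{(1-t)v_j}\,\zeta$. For $\psi\in C^1$ with bounded derivative, the covariance identity gives

$$\mathbb EY\psi(Y)=\mathbb E\{v_j+t(\tau_j-v_j)\}\psi'(Y).$$

Let $j\notin D_1$ and $\lambda=(1+\epsilon/4)^2\lambda_j$, so that $\lambda v_j\le1-\epsilon/2$. Take $\psi(y)=yh(y)$ with $h(y)=(e^{-\lambda y^2/2}+N^{-6})^{-1}$. Then $0\le\psi'\le\min\{h+\lambda y^2h,N^{13}\}$. Split according to whether $|\tau_j-v_j|\le N^{-1/4}$. Lemma 4.1 then yields

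$$\mathbb EY^2h(Y)\le(v_j+N^{-1/4})\,\mathbb E\{h(Y)+\lambda Y^2h(Y)\}+C.$$

As $h\ge1/2$, it follows that $\mathbb EY^2h(Y)\le C_1\mathbb Eh(Y)$. Hence $\mathbb Eh(Y)\le h(\sqrt{2C_1})+\frac12\mathbb Eh(Y)$, so $\mathbb Eh(Y)\le C$. Since $(\theta_j+Y)^2\le(1+\epsilon/4)Y^2+C$, we conclude that

$$\|\eta_j'(\theta_j+Y_{j,t})\|_{2+\epsilon/2}+\|\eta_j''(\theta_j+Y_{j,t})\|_{2+\epsilon/2}\le Ca. \tag{4.5}$$

For $j\in D_1$ this holds with $b$ in place of $a$. By Lemma 2.1 and Hölder's inequality, the variance of the sum is at most $C(Na^2+|D_1|b^2)$.

For the bias, the covariance identity shows that

$$\frac d{dt}\mathbb E\eta_j(\theta_j+Y_{j,t})=\tfrac12\mathbb E(\tau_j-v_j)\eta_j''(\theta_j+Y_{j,t}).$$

By (4.5), the total bias is at most $CN^{-1/2}(Na+|D_1|b)$, which is of the required order.

Centering changes $Z_j$ by a term $d_j$ with $\|d_j\|_r\le C_rN^{-1/2}$, because sums of the $\xi_i$ over subsets of $\Gamma$ have $L^r$ norm $O(\sqrt N)$. Now use $|\eta_j(Z_j+d_j)-\eta_j(Z_j)|\le|\eta_j'(Z_j)d_j|+bd_j^2$ and (4.5). ∎

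For the lower bounds we need a counting estimate. For a set $I$ of lags, let $\mathcal E(I)$ be the number of solutions of $\pm j_1\pm j_2\pm j_3\pm j_4=0$ in $I$. Let $I$ be a random subset of $M$ lags that contains any $r$ given lags with probability at most $(2k/M)^r$, where $1\le k\le\sqrt M$. Then

$$\mathbb E\,\mathcal E(I)\le C(k^2+k^4/M)\le Ck^2. \tag{4.6}$$

Indeed, in a solution with three or four distinct entries, some entry occurs only once and is determined by the others.

**Proof of Theorem 2.2.** (i) The $v_j$ are bounded. So Lemma 4.2 applies to $\chi_t$ with a small constant $\lambda_j=\lambda$ and

$$b=3,\qquad a=3e^{-\lambda t^2/4}+1/N,\qquad D_1=\{0\}\cup\{j:|\theta_j|>1\}.$$

The function $y-\chi_t(y)$ is odd, $1$-Lipschitz and bounded by $t+1$. Hence

$$|\mathbb E\chi_t(\theta_j+\sqrt{v_j}\zeta)-\theta_j|\le\min(|\theta_j|,t+1). \tag{4.7}$$

Together with $|D_1|\le1+\sum_{j\ne0}\min(|\theta_j|,1)$, this gives (i).

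(ii) The upper bound follows from (i) and from $\sigma_n^2\le K^2$.

For the lower bound, consider the $M\asymp N$ lags with $1\le j_\nu\le n_\nu/2$. Put $k=\min(\lfloor s/2\rfloor,\lfloor c\sqrt M\rfloor)$ and $a^2=\log(M/k^2)$. Draw a uniform $k$-subset $I$, conditioned on $\mathcal E(I)\le Ck^2$. By (4.6), this event has probability at least $1/2$. Let $h=aN^{-1/2}\mathbf 1_{I\cup-I}$. For small $c$ we have $\sum|h|\le1/4$.

The Gaussian field with covariance $\frac34(\mathbf 1_{\{0\}}+h)$ lies in $\mathcal F_0(s)$. Indeed, the binomial series for the square root of its spectrum gives a moving average whose coefficients have $\ell_1$ norm at most $2$. Its $\sigma_n^2$ exceeds that of white noise with variance $3/4$ by at least $cka/\sqrt N$. This is the claimed order.

For the Toeplitz matrices $\Xi,\Xi'$ of two independent copies $h,h'$, we have

$$\operatorname{tr}\Xi\Xi'\le2a^2|I\cap I'|,\qquad\|\Xi\Xi'\|_F^2\le N|h*h|\,|h'*h'|\le Ca^4k^2/N\le C.$$

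Without the conditioning, $\mathbb Ee^{a^2|I\cap I'|}\le(1+ke^{a^2}/M)^k\le e$. The conditioning costs at most a factor $4$. By (4.1), $\chi^2$ is bounded. ∎

**Proof of Corollary 2.1.** The proof of Lemma 4.1 also gives $\|\Lambda(S_n,S_n)/N-\sigma_n^2\|_2\le CN^{-1/2}$. By Stein's bound [14], the total variation distance of $S_n/\sqrt N$ from $\mathcal N(0,\sigma_n^2)$ is at most $2/\sigma_n^2$ times this quantity. Together with Theorem 2.2, this proves (i).

For (ii), let $P$ be the white noise law and $Q$ the mixture just constructed. By the Neyman–Pearson lemma, a test with the stated level and power differs from the Gauss test by $o_P(1)$. Since $\chi^2(Q,P)$ is bounded, the difference is also $o_Q(1)$. Under $Q$ we have $\sigma_n^2\ge3/4+c$, so the Gauss test rejects with probability at least $\alpha+c'$. This contradicts the uniform level. ∎

### 4.2 Proofs of Section 3

We first turn an element of $\mathcal U_\beta$ into an entire substitute for the threshold function.

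**Lemma 4.3.** *Let $x>\sqrt{\kappa(\beta)}$. There are $\lambda\in(0,1)$, $\delta>0$ and, for large $N$, an odd entire function $g$, real on $\mathbb R$, with the following properties. On $\mathbb R$, $|y-g(y)|\le x\sqrt L$ and $|1-g'(y)|\le1+o(1)$. On $\mathbb C$,*

$$|g'(z)|+|g''(z)|\le N^{-A-\delta}e^{\lambda|z|^2/2},$$

$$|z-g(z)|+|g'(z)|+|g''(z)|\le N^{B-\delta}e^{\lambda(\operatorname{Im}z)^2/2}.$$

**Proof.** Choose $u\in\mathcal U_\beta$ with $u(x_0)=0$ and $0<x_0<x$. Then choose $\epsilon>0$ with $x_0<(1-\epsilon)x$. Put $A'=(1-\epsilon)A+\epsilon x_0^2/4$, and let $\ell=c_1L$ with $A/A'<c_1<1/(1-\epsilon)$.

We use the one-variable case of Ohsawa's extension theorem [15]. For subharmonic $\varphi$ with $\varphi(x_0)=0$, it gives an entire $f$ with $f(x_0)=1$ and

$$\int_{\mathbb C}|f|^2e^{-\varphi}(1+|z-x_0|^2)^{-2}\le C,$$

where $C$ is absolute. Apply it to $\varphi=(1-\epsilon)\ell u$, and put

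$$P(z)=f(z)\overline{f(\bar z)}\,e^{-\epsilon\ell(z-x_0)^2/2}.$$

Write $z=a+\mathrm ib$. The maximum principle for strips gives $u(z)\le(B+\frac12)|b|$ for $|b|\le1$. Apply the mean value inequality to $|f|^2$ on discs of radius $1/(L(1+|z|))$. This shows that $|P(z)|\le CL^2(1+|z|)^6e^{\ell m(z)}$, where $m(z)$ may be any of

$$\tfrac12|z|^2-A',\qquad\tfrac12b^2+(1-\epsilon)B-\tfrac\epsilon2(a-x_0)^2,\qquad-\tfrac\epsilon2(a-x_0)^2\ \text{ if }|b|\le1/L.$$

We have $P\ge0$ on $\mathbb R$ and $P(x_0)=1$. Cauchy's estimate and the third bound give $\int_{\mathbb R}P\ge cL^{-3}$.

Let $Q(z)$ be the multiple of $P(z\sqrt{(1-\epsilon)/\ell})$ that is a probability density on $\mathbb R$, and let $X$ have this density. Put $y_0=x_0\sqrt{\ell/(1-\epsilon)}\le x_0\sqrt L/(1-\epsilon)$. By the third bound, $\mathbb E|X-y_0|=o(\sqrt L)$. In particular, $m_0=1-2\mathbb P(X<0)\to1$. Define $g$ by

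$$g(0)=g'(0)=0,\qquad g''(z)=\{Q(z)-Q(-z)\}/m_0.$$

For real $y$ we have $|1-g'(y)|\le\mathbb P(|X|>|y|)/m_0$. This proves the claims on $\mathbb R$.

For the complex bounds, integrate the first bound on $P$ along rays from $0$, and the second along vertical segments from $\mathbb R$. Since $c_1A'>A$ and $c_1(1-\epsilon)B<B$, all polynomial factors are absorbed by taking $\lambda\in(1-\epsilon,1)$ and $\delta$ small. ∎

**Proof of the upper bounds in Theorems 3.1 and 3.2.** Take $x$ and $g$ from Lemma 4.3. For $0\le v\le1$ define the real function

$$\eta_v(y)=\mathbb Eg(y+\mathrm i\sqrt v\,\zeta).$$

The mean value property gives, for $v'\ge v$,

$$\mathbb E\eta_v(\theta+\sqrt{v'}\zeta)=\mathbb Eg(\theta+\sqrt{v'-v}\,\zeta). \tag{4.8}$$

Moreover,

$$|\eta_v(y)-y|+|\eta_v'(y)|+|\eta_v''(y)|\le CN^{B-\delta},$$

$$|\eta_v'(y)|+|\eta_v''(y)|\le CN^{-A-\delta}\exp\frac{\lambda y^2}{2(1+\lambda v)}. \tag{4.9}$$

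The first bound is immediate. For the second, with $v>0$, write $\eta_v^{(r)}(y)$ as the integral of $g^{(r)}(z)e^{(z-y)^2/(2v)}/(\mathrm i\sqrt{2\pi v})$ over $\operatorname{Re}z=y$. Then move the line to $\operatorname{Re}z=y/(1+\lambda v)$.

*The estimator.* Fix $\epsilon>0$ with $2\lambda/(1+\lambda)+25\epsilon\le1$. Define $\widehat V$ by (4.4), with $\gamma(l)$ replaced by

$$\frac{Z_l}{\sqrt N\,w(l)}\,\mathbf 1\{w(l)\ge\epsilon,\ |Z_l|>N^{1/4}\}.$$

By Lemma 4.1, the event $\max_l|Z_l-\theta_l|\le N^{1/6}$ has overwhelming probability. On it, $\sup|\widehat V-V|\le2\epsilon$, for three reasons:

- Lags with $w(l)<\epsilon$ contribute at most $\epsilon$ to $V$.
- The other omitted lags contribute $O(N^{-1/4})\sum|\gamma(l)|$.
- The retained terms have relative error $O(N^{-1/12})$.

The function $V$ takes values in $[0,1]$ and is $1$-Lipschitz in each coordinate. Fix a finite $\epsilon$-net of such functions in the supremum norm, independent of $n$. Let $\widehat U$ be an element of the net closest to $\widehat V$. Put

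$$T_U=N^{-1/2}\sum_{j\in D}\eta_{(U(t^j)-6\epsilon)_+}(Z_j).$$

Our estimator is $T_{\widehat U}$. On the event above, $\sup|\widehat U-V|\le5\epsilon$.

*Its risk.* Fix $U$ in the net with $\sup|U-V|\le5\epsilon$. Call $j\neq0$ regular if $|v_j-V(t^j)|\le\epsilon$. By Lemma 4.1, only $O(1)$ lags are not regular. For regular $j$, the number $v=(U(t^j)-6\epsilon)_+$ satisfies $v\le v_j\le v+12\epsilon$. Hence $\lambda_j=2\lambda/(1+\lambda v)$ satisfies $\lambda_jv_j\le1-\epsilon$.

Let $D_1$ consist of the lags that are not regular or have $|\theta_j|>1$. Then $|D_1|\le C+RN^{p/2}$. By Lemma 4.2 and (4.9), $\sqrt N\,T_U$ differs from the corresponding sum of Gaussian expectations by at most $N^{\beta-\delta+o(1)}$ in $L^2$. By (4.8), that sum differs from $\sum\theta_j$ by at most

$$CN^{B}+(1+o(1))\sum_{j\ne0}\min(|\theta_j|,x\sqrt L)\le(1+o(1))RN^{p/2}(x\sqrt L)^{1-p}.$$

The net is finite, so the random errors of all these $T_U$ together remain negligible. The exceptional event contributes a negligible amount, because $\|T_{\widehat U}\|_4\le N^C$. Letting $x\downarrow\sqrt{\kappa(\beta)}$ proves the upper bound of Theorem 3.1.

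For Theorem 3.2, use $\widehat\sigma^2_{n,t}\in\mathcal C$ with $t=x\sqrt L$ and $x^2>4A$. Choose $\lambda<1$ with $\lambda x^2>4A$, and then $\epsilon$ with $\lambda(1+\epsilon)\le1-\epsilon$. Lemma 4.2 applies with $D_1$ as above, $b=3$ and $a=3N^{-\lambda x^2/4}$. The bias is bounded by (4.7). Now let $x^2\downarrow4A=2(1-2\beta)$. ∎

The next lemma shows that $k$ signals below the level $\sqrt{\kappa(\beta)L}$ can be concealed by $o(k)$ further signals.

**Lemma 4.4.** *Let $0<x<\sqrt{\kappa(\beta)}$, $M=N^{1+o(1)}$ and $k=N^{\beta+o(1)}$. There are probability measures $\pi_\pm$ on $[-L,L]$ with the following properties.*

(a) *The measure $\pi_\pm$ is the sum of an atom of mass $k/M$ at $\pm x\sqrt L$, an atom at $0$, and a measure of mass at most $2k/(ML^2)$.*

(b) *The total variation distance between $(\pi_+*\phi)^{\otimes M}$ and $(\pi_-*\phi)^{\otimes M}$ tends to zero.*

**Proof.** Put $\epsilon=k/(ML^2)$, $y_1=x\sqrt L$ and $b=\sqrt M/(kL)$. Let

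$$\pi_0=(1-\epsilon)\delta_0+\epsilon\,\mathrm{Unif}[-L,L],\qquad W=\pi_0*\phi,\qquad h_y=\phi(\cdot-y)-\phi.$$

We claim that, for large $N$,

$$h_{y_1}-h_{-y_1}=\int h_y\,d\nu(y)+r,\qquad\int r^2/W<b^2, \tag{4.10}$$

for a finitely supported signed measure $\nu$ on $[-L,L]$ of total variation at most $L^{-2}$.

Suppose that this fails along a subsequence. The possible right-hand sides form an open convex subset of $L^2(1/W)$. By separation, there is a function $\eta$ such that $g(z)=\int\eta\,h_z$ satisfies

$$g(y_1)-g(-y_1)=1,\qquad\sup_{[-L,L]}|g|\le L^2,\qquad\int\eta^2W\le b^{-2}.$$

We have $W\ge\phi/2$, and $W\ge\epsilon\,\phi(\cdot-a)/(2L)$ for $|a|\le L-1$. So $g$ is entire, and the Cauchy–Schwarz inequality gives

$$|g(z)|\le N^{-A+o(1)}e^{|z|^2/2},\qquad|g(z)|\le N^{B+o(1)}e^{(\operatorname{Im}z)^2/2}\quad(|\operatorname{Re}z|\le L-1).$$

The subharmonic functions $u_N(z)=L^{-1}\log|g(\sqrt Lz)|$ are thus locally uniformly bounded above. The upper semicontinuous regularization $u$ of $\limsup u_N$ is subharmonic [20, Section 3.4]. It obeys the first two constraints in (3.1).

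On real compact sets, $u_N\le o(1)$. The two-constants theorem on half-discs then gives $u\le0$ on $\mathbb R$. Finally, $\max\{u(x),u(-x)\}\ge0$. This contradicts $x^2<\kappa(\beta)$ and proves (4.10).

Write $\nu=\nu_--\nu_+$ with nonnegative $\nu_\pm$ of mass at most $L^{-2}$, and set

$$\pi_\pm=\pi_0+\frac kM\big\{\delta_{\pm y_1}+\nu_\pm-(1+\nu_\pm(\mathbb R))\delta_0\big\}.$$

Then (a) holds. Both densities $\pi_\pm*\phi$ are at least $W/2$, and their difference is $kr/M$. Their $\chi^2$ distance is therefore at most $2/(ML^2)$, which gives (b). ∎

Both remaining lower bounds use a checkerboard structure. Call a site or lag even or odd according to the sum of its coordinates. Let $\mathcal J$ be the set of odd lags with $0\le j_\nu\le n_\nu/L^3$. Then $M=|\mathcal J|=N^{1+o(1)}$, and $w=1-o(1)$ on $\mathcal J$.

For $\vartheta\in\mathbb R^{\mathcal J}$, put $h(\pm j)=\vartheta_j/\sqrt N$. Provided $\sum|h|\le1/4$, let $P_\vartheta$ be the Gaussian field with covariance $\mathbf 1_{\{0\}}+h$. Let $U$ and $V$ now denote its values at the even and odd sites of $\Gamma$, and extend $U$ by zero. Then $U$ is standard normal, whatever $\vartheta$ is. With the cross-covariance matrix $\Theta$,

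$$V\mid U\sim\mathcal N\Big(\sum_{j\in\mathcal J}\vartheta_jx_j,\ I-\Theta\Theta^\top\Big),\qquad x_j(i)=\frac{U_{i+j}+U_{i-j}}{\sqrt N}. \tag{4.11}$$

For every odd lag $j$, we have $Z_j=\langle x_j,V\rangle$.

**Proof of the lower bound in Theorem 3.1.** Fix $0<\rho<1$ and $0<x<\sqrt{\kappa(\beta)}$. Define $k$ by $2k(x\sqrt{L/N})^p=\rho R$, so that $k=N^{\beta+o(1)}$. Draw $\vartheta$ from $\pi_\pm^{\otimes M}$, and take the field $P_{\rho\vartheta}$ multiplied by $\sqrt\rho$.

By Lemma 4.4(a), $k(1+o_P(1))$ coordinates equal $\pm x\sqrt L$. There are $O_P(k/L^2)$ further nonzero coordinates, each of size at most $L$. So with probability tending to one, $\sum|h|=o(1)$, the field lies in $\mathcal F_p(R)$, and

$$\sigma_n^2=\rho\pm(1+o(1))\,\rho^3R(x\sqrt{L/N})^{1-p}. \tag{4.12}$$

We condition the priors on these events, which changes them by $o(1)$ in total variation. We now show in two steps that the two mixtures merge.

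First, let $I_\vartheta$ be the support of $\vartheta$. By (4.6),

$$\|\Theta\Theta^\top\|_F^2\le L^4\mathcal E(I_\vartheta)/N=o_P(1).$$

By Pinsker's inequality, replacing the conditional covariance in (4.11) by the identity changes each mixture by $o(1)$ in total variation.

Second, let $X$ have the columns $x_j$, $j\in\mathcal J$. Put $R_l=\sum_iU_iU_{i+l}$ and $\mathcal W=\{l:|l_\nu|\le2n_\nu/L^3\text{ for all }\nu\}$. By Parseval's identity,

$$\|X\|^2\le\frac2N\sup_\lambda\sum_{l\in\mathcal W}R_l\cos(l\cdot\lambda).$$

Here $R_0=(1+o_P(1))N/2$. For fixed $\lambda$, the remaining terms form a centered Gaussian quadratic form of $L^2$ norm at most $C\sqrt{N|\mathcal W|}\le CNL^{-3/2}$.

By Bernstein's inequality for trigonometric polynomials, the supremum of their modulus is at most twice the maximum over a grid of $(CN)^q$ points. Hypercontractivity with exponent $L$ bounds this maximum by $O_P(NL^{-1/2})$. Thus $\|\rho X\|\le1$ with probability tending to one.

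On this event, given $U$, the law $\mathcal N(\rho X\vartheta,I)$ can be generated from $y\sim\mathcal N(\vartheta,I_M)$. One forms $\rho Xy$ and adds independent $\mathcal N(0,I-\rho^2XX^\top)$ noise. By Lemma 4.4(b), the two mixtures therefore have total variation distance $o(1)$.

For all real $T$ and $d>0$, we have $(\rho+d-T)_+^2+(T-\rho+d)_+^2\ge2d^2$. Integrate this over the common part of the two mixtures and use (4.12). This gives

$$r_n(p,R)\ge(1-o(1))\rho^3R(x\sqrt{L/N})^{1-p}.$$

Let $\rho\uparrow1$ and $x\uparrow\sqrt{\kappa(\beta)}$. ∎

**Proof of the lower bound in Theorem 3.2.** Fix $0<\rho<1$ and $0<x<2\sqrt A$. Put $a=x\sqrt L$ and $k=\lfloor\frac12R(a/\sqrt N)^{-p}\rfloor$. Let $I$ be a uniform $k$-subset of $\mathcal J$, and let $\vartheta=a\mathbf 1_I$. After multiplication by $\sqrt\rho$, the fields $P_0$ and $P_{\pm\vartheta}$ lie in $\mathcal F_p(R)$. We absorb this factor into the functions $\eta_j$.

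Let $T\in\mathcal C$. We may assume that its maximal error is at most $N^{-A+o(1)}$. The map $V\mapsto-V$ preserves $P_0$, exchanges $P_\vartheta$ and $P_{-\vartheta}$, and changes the sign of $Z_j$ exactly for odd $j$. Hence

$$F=\tfrac12\sqrt N\{T(U,V)-T(U,-V)\}=\sum_j\psi_j(\langle x_j,V\rangle),\qquad\mathbb E_0F^2\le N^{2\beta+o(1)}.$$

The sum contains one lag from each pair $\pm j$ of odd lags, including all of $\mathcal J$. The $\psi_j$ are odd, with $|\psi_j(y)|\le C|y|$.

It suffices to show that $\mathbb E_\vartheta F$, averaged over $I$, is $o(k)$. The averaged expectations of $T$ under $\pm\vartheta$ then differ by $o(k/\sqrt N)$, while the targets differ by $(4+o(1))\rho ka/\sqrt N$. Letting $\rho\uparrow1$ and $x\uparrow2\sqrt A$ gives the theorem.

*The null model.* Put $N_j=Nw(j)=\prod_\nu(n_\nu-|j_\nu|)$, and note that $\sum_jN_j^{-5/4}\le C$. At most $CN^{1/4}$ lags have $N_j<N^{1/8}$, and each has $\|Z_j\|_2\le CN^{-3/8}$. We delete them from $F$, at a cost of $o(1)$ in $L^2$.

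For the other lags, $\mathbb E|x_j|^2=w(j)$, and $\mathbb E\langle x_j,x_l\rangle=0$ if $j\ne l$. In all cases $\operatorname{Var}\langle x_j,x_l\rangle\le C\min(N_j,N_l)/N^2$. By hypercontractivity, with overwhelming probability,

$$|x_j|^2=(1+o(1))w(j),\qquad|r_{jl}|\le\frac{N^{o(1)}}{\max(N_j,N_l)^{1/2}}\quad(j\ne l),$$

where $r_{jl}$ is the cosine of the angle between $x_j$ and $x_l$. In particular, $\max_j\sum_{l\ne j}|r_{jl}|^3\le1/2$.

Let $c_jy$ be the linear part of $\psi_j$ in $L^2(\mathcal N(0,|x_j|^2))$, and let $e_j$ be the norm of the remainder. Expand $F$ in Hermite polynomials of $V$. In each odd degree $d\ge3$, the matrix $(r_{jl}^d)$ has smallest eigenvalue at least $1/2$. With $\Sigma^2=\mathbb E_0(F^2\mid U)$, this gives

$$\Big|\sum_jc_jx_j\Big|^2\le\Sigma^2,\qquad\sum_je_j^2\le2\Sigma^2. \tag{4.13}$$

The first bound always holds, and the second holds on the event above.

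*The alternative.* Given $U$ and $I$, the variable $Z_j$ is normal with mean $m_j=a\sum_{l\in I}\langle x_j,x_l\rangle$ and variance $|x_j|^2-|\Theta^\top x_j|^2$. We split $\mathbb E_\vartheta(F\mid U)$ into three parts.

1. The linear part is $\sum c_jm_j$. Its average over $I$ is $(ak/M)\langle\sum c_jx_j,\sum_{l\in\mathcal J}x_l\rangle$. We have $\mathbb E|\sum_{\mathcal J}x_l|^2\le M$. So by (4.13), its expected modulus is at most $kN^{-A+o(1)}$.

2. Let $j\notin I$. Counting terms in the quadratic forms gives $\mathbb Em_j^2+\mathbb E|\Theta^\top x_j|^2\le Cw(j)a^2k/N$. Hence $m_j^2/|x_j|^2$ and $|\Theta^\top x_j|^2/|x_j|^2$ are at most $kN^{-1+o(1)}$ with overwhelming probability. The function $(m,t)\mapsto\mathbb E\psi_j(|x_j|(m+t\zeta))/|x_j|$ is odd in $m$ and has uniformly bounded derivatives of orders up to three near $(0,1)$. So $\mathbb E_\vartheta(\psi_j(Z_j)\mid U)-c_jm_j$ is at most $N^{o(1)}(k/N)^{3/2}$ in modulus. The sum over $j$ is $o(k)$.

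3. Let $j\in I$. Then $m_j=(1+o(1))a$, and both variances are $1+o(1)$. Apply the Cauchy–Schwarz inequality on $\{|y-m_j|\le L^{1/4}\}$ and the linear growth bound elsewhere. This gives $|\mathbb E_\vartheta(\psi_j(Z_j)\mid U)-c_jm_j|\le e_jN^{x^2/4+o(1)}+o(1)$. By (4.13), the average of $\sum_{j\in I}e_j$ over $I$ is at most $k\Sigma\sqrt{2/M}$. The expected total is at most $kN^{x^2/4-A+o(1)}+o(k)=o(k)$.

All these quantities have $L^2$ norm at most $N^C$, so the exceptional events are negligible. ∎

**Proof of Theorem 3.3.** Write $z=a+\mathrm ib$. The set $\mathcal U_\beta$ is invariant under $z\mapsto-z$, so only positive zeros need to be considered.

*The strict upper bound.* For small $r>0$, put $B'=r^2\log(1/r)$ and $x_1=2\sqrt{(A+B')/(1-r^2)}$. Let

$$u(z)=\frac{r^2+r^2\log(|z-x_1|^2/r^2)-\operatorname{Re}(z-x_1)^2}{2(1+r^2)}.$$

This function is subharmonic, nonpositive on $\mathbb R$, and zero at $x_1-r$. From $1+\log y\le y$ we get

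$$u(z)\le\frac{b^2}2-\frac{1-r^2}{1+r^2}\,\frac{(a-x_1)^2}2+B'\le\frac{|z|^2}2-A.$$

For small $r$ we have $B'\le B$ and $x_1-r<2\sqrt A$. Thus $\kappa(\beta)<4A$.

*The limit $\beta\to0$.* Let $\beta<1/3$, $u\in\mathcal U_\beta$ and $a_0^2=A+B$. On $[0,a_0]$ we have $u\le a_0^2/2-A<0$. The subharmonic function $u+\frac12\operatorname{Re}z^2$ is bounded above on the strip $a_0\le a\le2a_0$. It is at most $B$ on the left edge and at most $B+2a_0^2$ on the right edge.

The three lines theorem gives $u(a)\le B-(a-2a_0)^2/2$ on $[a_0,2a_0]$. Hence $\sqrt{\kappa(\beta)}\ge\sqrt{2(1-\beta)}-\sqrt\beta$, which tends to $\sqrt2$.

*The lower bound.* Let $x_0^2=8A/\pi$. The map $t+\mathrm i\alpha\mapsto z=x_0\cosh(t+\mathrm i\alpha)$ sends the strip $0<\alpha<\pi/4$ conformally onto

$$\Omega=\{a>0,\ a^2-b^2>x_0^2/2\}\setminus[x_0,\infty).$$

The function $u_0=\frac14x_0^2(\cosh2t\,\sin2\alpha-2\alpha)$ is harmonic there and vanishes for $\alpha=0$. Furthermore,

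$$\tfrac12|z|^2-A-u_0=\tfrac14x_0^2\big\{(1-\sin2\alpha)\cosh2t+\cos2\alpha+2\alpha-\tfrac\pi2\big\}. \tag{4.14}$$

The right-hand side decreases in $\alpha$. It vanishes, together with its gradient, at $\alpha=\pi/4$.

For $u\in\mathcal U_\beta$, the difference $u-u_0$ is therefore nonpositive on both edges of the strip, and it is at most $Ce^{2|t|}$ inside. The strip has width $\pi/4$, so the Phragmén–Lindelöf principle gives $u\le u_0$. Taking $t=0$ shows that $u<0$ on $[x_0/\sqrt2,x_0)$. On $[0,x_0/\sqrt2]$, this follows from the first constraint in (3.1). Hence $\kappa(\beta)\ge8A/\pi$.

*The limit $\beta\to1/2$.* Take $u_0$ for $x_0=1$. Extend it evenly to $-\Omega$, by zero to the two rays, and by $|z|^2/2-\pi/8$ elsewhere. The extension is continuous. It is $C^1$ across the hyperbola by (4.14), and nonnegative near the open rays. The points $\pm1$ are removable, so it is subharmonic on $\mathbb C$.

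It satisfies $u_0\le|z|^2/2-\pi/8$, $u_0\le0$ on $\mathbb R$, and $u_0(1)=0$. Both $|u_0|/|z|^2$ and $|\nabla u_0|/|z|$ are bounded at infinity.

Fix $0<\epsilon<1$ and a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For large $T$, put

$$\chi(z)=(1-\epsilon)\chi_0(T^{-1}\log|z|),\qquad u=\chi u_0+(1-\chi)b^2/4.$$

The distributional Laplacian of $u$ is at least $\epsilon/2-C/T\ge0$. Also $u\le0$ on $\mathbb R$, $u(1)=0$, and $u\le|z|^2/2-(1-\epsilon)\pi/8$. As $\chi$ has compact support, $u\le b^2/2+B_0$ for some $B_0=B_0(\epsilon)$.

Let $y^2=8A/(\pi(1-\epsilon))$. For $\beta$ close to $1/2$, we have $y^2B_0\le B$. Then $y^2u(z/y)$ belongs to $\mathcal U_\beta$ and vanishes at $y$. Hence $\kappa(\beta)\le4(1-2\beta)/(\pi(1-\epsilon))$. Since $\epsilon$ was arbitrary, the proof is complete. ∎
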